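\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ta}{\theta,\alpha}

\begin{document}
\title[An Extremal Characterization of the Tempered Erlang Queue]{An Extremal Characterization of the Tempered Erlang Queue with Multiple Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inter-arrival times and inter-phase times of the tempered Erlang queue with multiple arrivals are two iid sequences that depend on each other. In this paper, we determine what singles out this dependence. We consider the initially empty queues with the same marginal distributions in which every activity starts independently of the past, no two events are simultaneous, and at each event the activity in progress has a fractional hazard rate no larger than that of a new one. The queue with independent arrivals and services is one of them. At every time and every load, the tempered Erlang queue has the smallest queue length of this class in the increasing convex order. It is the only minimizer: a member of the class with the same mean queue length at a single time $t$ has the same law on $[0,t]$. For positive tempering and load below one, the comparison holds in equilibrium in the usual stochastic order, and the excess mean queue length caused by independence is found within a factor of two. A version for networks of Erlang stations is also obtained.
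\end{abstract}

\maketitle

\section{Introduction}
A Markovian queue acquires memory when it is run on the clock of an inverse subordinator. Cahoy \textit{et al.} (2015) did this for the $M/M/1$ queue, Ascione \textit{et al.} (2020) for the Erlang queue, and Pote and Kataria (2025) for the Erlang queue with multiple arrivals. Dhillon and Kataria (2025) used an inverse tempered stable subordinator, which keeps all mean durations finite, and called the result the tempered Erlang queue with multiple arrivals. For single arrivals, they showed that its inter-arrival times are independent and identically distributed (iid), that so are its inter-phase times, and they remarked that the two sequences need not be independent. Without tempering, the dependence is Corollary 4.6 of Ascione \textit{et al.} (2020).

Thus the time change chooses one particular way of coupling two given renewal sequences. Which one does it choose? Does the choice help or harm the customers, and can it be recognized without reference to the hidden clock?

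Butt \textit{et al.} (2023) studied three inequivalent queues built from Mittag-Leffler times, and Ascione and Caputo (2026) obtained scaling limits for five such models. These include models with a common clock and with independent clocks, and each model is analyzed separately. M\"uller (2000) and Badila \textit{et al.} (2014) showed that positive dependence between a service time and the next inter-arrival time reduces waiting when these pairs are iid. Their results do not cover the time-changed queue, where a service depends on whichever inter-arrival times happen to overlap it. For independent arrivals and services, equilibrium bounds under ageing assumptions go back to Marshall (1968) and Miyazawa (1976). We know of no earlier extremal property or variational characterization of a time-changed queue.

In this paper, we answer the above questions within a class of couplings that we call admissible. In an admissible coupling, the queue starts empty, each activity starts independently of the past, and events occur one at a time. Moreover, at each event the fractional hazard rate of the activity in progress is at most that of a new one. The last condition holds, for instance, if the ordinary hazard rates are so ordered. No clock is assumed to exist. We prove that the tempered Erlang queue has the least queue length among admissible couplings, in the increasing convex order, at every time and every load. We also prove that this property is rigid: equality of the mean queue lengths at one time $t$ forces equality of the laws of the processes on $[0,t]$. Both results include the untempered queues.

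Several ideas are borrowed. Ageing relative to an observed history is due to Arjas (1981). Correcting a generator equation by residual times is in the spirit of Braverman \textit{et al.} (2017). The passage from generator inequalities to stochastic orders follows Massey (1987), and the min-plus structure of event counts is standard (see Glasserman and Yao (1994)). The new step is an exact fractional equation, valid for all couplings, whose correction term has a sign for the admissible ones.

The remaining sections are arranged as follows. Section \ref{s2} fixes the notation and treats the fractional hazard rate. In Section \ref{s3}, we derive the governing equation and deduce the extremal property, the characterization and the equilibrium comparison. In Section \ref{s4}, we specialize to independent arrivals and services. Section \ref{s5} deals with networks.

\section{Preliminaries}\label{s2}
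Throughout, $0<\alpha<1$ and $\theta\ge0$. The Laplace transform of a function $g$ is $\tilde g$. We write $U\le_{\rm st}V$ if $\E g(U)\le\E g(V)$ for all non-decreasing $g$, and $U\le_{\rm icx}V$ if this holds for all non-decreasing convex $g$. For $\mathbb N_0$-valued variables, the latter means that $\E(U-j)^+\le\E(V-j)^+$ for all $j\in\mathbb N_0$. Vectors are compared coordinatewise.

\subsection{Tempered stable subordinator and fractional derivative}
Let $\{D(y)\}_{y\ge0}$ be the subordinator with Laplace exponent $\Psi(z)=(z+\theta)^\alpha-\theta^\alpha$, and let $Y(t)=\inf\{y:D(y)>t\}$. For $y>0$, the density $p(y,\cdot)$ of $D(y)$ is an exponentially tilted stable density. So it is continuous on $\mathbb R$, and positive exactly on $(0,\infty)$. For measurable $g\ge0$, we have
\begin{equation}\label{lapY}
\int_0^\infty e^{-zt}\,\E g(Y(t))\,\dd t=\frac{\Psi(z)}{z}\int_0^\infty e^{-y\Psi(z)}g(y)\,\dd y,\quad z>0.
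\end{equation}

The tail $\bar\nu$ of the L\'evy measure of $D$ has Laplace transform $\Psi(z)/z$. For a right-continuous function $H$ of locally bounded variation, the Caputo tempered fractional derivative (see Alrawashdeh \textit{et al.} (2017)) can be written, for almost every $t$, as
\begin{equation*}
\partial_t^{\ta}H(t)=\int_{(0,t)}\bar\nu(t-s)\,H(\dd s).
\end{equation*}
It has the Laplace transform $\Psi(z)\tilde H(z)-\Psi(z)H(0)/z$.

\subsection{Fractional hazard rate}
The tempered Mittag-Leffler distribution function $F_\lambda$ is that of $D(e_\lambda)$, where $e_\lambda$ is exponential with rate $\lambda$ and independent of $D$. It is continuous, $1-F_\lambda(t)=\E e^{-\lambda Y(t)}$, and its Laplace--Stieltjes transform is $\lambda/(\lambda+\Psi(z))$ (see Meerschaert \textit{et al.} (2011)).

Let $H$ be a distribution function on $(0,\infty)$ with Laplace--Stieltjes transform $h$. We call
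\begin{equation*}
\varepsilon(t)=\lambda(1-H(t))-\partial_t^{\ta}H(t),\quad t>0,
\end{equation*}
the \emph{$\lambda$-defect} of $H$, and we put $\varepsilon(t)=0$ for $t\le0$. Then
\begin{equation}\label{defect}
z\tilde\varepsilon(z)=\lambda-(\lambda+\Psi(z))h(z),\qquad z\int_0^\infty e^{-zt}|\varepsilon(t)|\,\dd t\le\lambda+\Psi(z).
\end{equation}
So $F_\lambda$ has zero defect, and by Laplace inversion
\begin{equation}\label{FH}
F_\lambda(t)-H(t)=\frac1\lambda\int_0^t\varepsilon(t-s)\,F_\lambda(\dd s)\quad\text{for almost every }t.
\end{equation}
Let $\mathcal H_\lambda$ be the set of those $H$ for which $\varepsilon\ge0$ almost everywhere. That is, the \emph{fractional hazard rate} $\partial_t^{\ta}H/(1-H)$ is at most $\lambda$, which is its constant value for $F_\lambda$.

\begin{lemma}\label{lemH}
Let $T$ have distribution function $F_\lambda$. Then $H\in\mathcal H_\lambda$ in each of the following cases:
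\begin{enumerate}
\item[(a)] $H$ is the distribution of $\zeta+T$, where $\zeta\ge0$ is independent of $T$;
\item[(b)] $H$ is the distribution of $T-s$ given $T>s$, for some $s\ge0$;
\item[(c)] $H$ dominates $F_\lambda$ in the hazard rate order, that is, $w=(1-H)/(1-F_\lambda)$ is non-decreasing.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a), \eqref{defect} gives $\varepsilon(t)=\lambda\Pr(\zeta>t)$.

For (b), take $T=D(e_\lambda)$. Up to a null set, $\{T>s\}=\{e_\lambda>Y(s)\}$, and on this event
\begin{equation*}
T-s=\big(D(Y(s))-s\big)+\big(D(e_\lambda)-D(Y(s))\big).
\end{equation*}
By the strong Markov property of $D$ at $Y(s)$ and the lack of memory of $e_\lambda$, the two terms are conditionally independent and the second has distribution $F_\lambda$. So (a) applies, with a delay that we denote by $\zeta_s$.

In case (c), $F_\lambda(t)-H(t)=(1-F_\lambda(t))\int_{(0,t]}w(\dd s)$. We take the Laplace transform, use the representation just found, and multiply by $\lambda+\Psi(z)$. This gives
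\begin{equation*}
\tilde\varepsilon(z)=\int_{(0,\infty)}e^{-zs}(1-F_\lambda(s))\Big(\frac{\Psi(z)}{z}+\lambda\,\frac{1-\E e^{-z\zeta_s}}{z}\Big)w(\dd s),
\end{equation*}
which is the Laplace transform of a non-negative function.
\end{proof}

\subsection{Erlang queue with multiple arrivals}
Batches of $m$ customers arrive at rate $\lambda_m$, $1\le m\le l$. Each customer needs $k$ service phases of rate $k\mu$. We put $\Lambda=\sum_m\lambda_m$, $c_m=\lambda_m/\Lambda$ and $\rho=\sum_m m\lambda_m/\mu$.

We record the state as $x=(x_0,x_1)$, where $x_0$ counts the customers that have arrived and $x_1\le kx_0$ counts the completed phases. The arrivals form \emph{stream} $0$. It has rate $\gamma_0=\Lambda$ and is always \emph{active}. The phase completions form stream $1$. It has rate $\gamma_1=k\mu$ and is active when $x_1<kx_0$. With unit vectors $\mathbf e_0,\mathbf e_1$, let
\begin{equation*}
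\nabla_0v(x)=\sum_{m=1}^lc_mv(x+m\mathbf e_0)-v(x),\qquad \nabla_1v(x)=v(x+\mathbf e_1)-v(x),
\end{equation*}
where $\nabla_1v(x)=0$ if stream $1$ is inactive. The Erlang queue with multiple arrivals is the Markov chain $\{X^0(y)\}_{y\ge0}$ with generator $G=\sum_i\gamma_i\nabla_i$, started at the origin. We denote its semigroup by $P_y$.

The chain can be built from independent Poisson processes. At rate $\lambda_m$ we replace $x_0$ by $x_0+m$, and at rate $k\mu$ we replace $x_1$ by $\min\{x_1+1,kx_0\}$. For $b\in\mathbb Z^2$, let $f_b(x)=\one\{x\ge b\}$.

\begin{lemma}\label{lemsuper}
Let $x_1<kx_0$, $m\ge1$, $y>0$ and $v=P_yf_b$. Then
\begin{equation}\label{mixed}
v(x+m\mathbf e_0+\mathbf e_1)-v(x+m\mathbf e_0)-v(x+\mathbf e_1)+v(x)\ge0.
\end{equation}
The inequality is strict for $b=(0,k(x_0+1))$.
\end{lemma}
\begin{proof}
Under each of the above maps, the inverse image of an orthant $\{x\ge b\}$ is again such an orthant. Hence, given the Poisson processes, $f_b(X^0(y))$ is a function of the initial state of the form $\one\{x_0\ge b_0'\}\one\{x_1\ge b_1'\}$. The mixed difference of this function is a product of two non-negative factors. Taking expectations gives \eqref{mixed}.

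Let $b=(0,k(x_0+1))$. With positive probability, $[0,y]$ contains no arrival and exactly $b_1-x_1-1$ points of the service process. Then the chain reaches the orthant from $x+m\mathbf e_0+\mathbf e_1$, and from none of the other three states. So the inequality is strict.
\end{proof}

\section{Couplings of arrivals and services}\label{s3}
Let $X(t)=(A(t),C(t))$, $t\ge0$, be a right-continuous step process started at the origin, with jump times $0=\tau_0<\tau_1<\cdots\uparrow\infty$. Put $\xi_n=X(\tau_n)$. We assume that each jump is one transition of the Erlang queue, and denote the stream of the $n$th jump by $J_n$. Let $\{\mathcal F_n\}$ be a filtration to which $(\tau_n,\xi_n)$ is adapted. The queue length in phases and the number of customers are
\begin{equation*}
\mathcal L(t)=kA(t)-C(t),\qquad \mathcal N(t)=A(t)-\lfloor C(t)/k\rfloor.
\end{equation*}

If stream $i$ is active at $\xi_n$, let $R_n^i$ be the time from $\tau_n$ to its next jump, and let $H_n^i$ be the conditional distribution function of $R_n^i$ given $\mathcal F_n$. We say that stream $i$ is \emph{carried over} at $\tau_n$ if $n\ge1$, it is active at $\xi_{n-1}$, and $J_n\ne i$. It is then still active at $\xi_n$. A stream that is active at $\xi_n$ and is not carried over is said to \emph{start} at $\tau_n$.

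\begin{definition}\label{defc}
The process $X$ is a \emph{coupling} if, almost surely,
\begin{enumerate}
\item[(C1)] $H_n^i=F_{\gamma_i}$ whenever stream $i$ starts at $\tau_n$;
\item[(C2)] given $\mathcal F_{n-1}$, $\tau_n$ and $J_n=0$, the batch has size $m$ with probability $c_m$.
\end{enumerate}
It is an \emph{admissible coupling} if, in addition,
\begin{enumerate}
\item[(C3)] $H_n^i\in\mathcal H_{\gamma_i}$ whenever stream $i$ is carried over at $\tau_n$.
\end{enumerate}
\end{definition}

In every coupling, the inter-arrival times are iid with distribution $F_\Lambda$ and the inter-phase times are iid with distribution $F_{k\mu}$. The law of the process $A$ is the same for all couplings.

\begin{example}
The tempered Erlang queue with multiple arrivals is $X^{\ta}(t)=X^0(Y(t))$, with $X^0$ and $D$ independent. We attach the superscript $\ta$ to all quantities that refer to it. If $\sigma_n$ are the jump times of $X^0$, then $\tau_n=D(\sigma_n)$ almost surely. The strong Markov property of $(X^0,D)$ at $\sigma_n$ gives $H_n^i=F_{\gamma_i}$ for every active stream, whether or not it is carried over. So $X^{\ta}$ is admissible for its natural filtration.
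\end{example}

\begin{example}\label{exind}
Let the inter-arrival times, inter-phase times and batch sizes be independent, with the above distributions. Given the past, an activity in progress is conditioned only on its age. So this queue, which we denote by $X^{\rm ind}$, is admissible by Lemma \ref{lemH}(b). So is any queue that chooses between $X^{\ta}$ and $X^{\rm ind}$ at the start of each busy period, by a rule that depends on the past.
\end{example}

We begin with the equation that governs an arbitrary coupling. If stream $i$ is carried over at $\tau_n$, let $\varepsilon_n^i$ be the $\gamma_i$-defect of $H_n^i$, and let
\begin{equation*}
\delta_n^iv=\nabla_iv(\xi_n)-\nabla_iv(\xi_{n-1}).
\end{equation*}
Otherwise, set $\varepsilon_n^i=0$ and $\delta_n^iv=0$. In the first case, both streams are active at $x=\xi_{n-1}$, and $\delta_n^iv$ is the mixed difference in \eqref{mixed} or its average over $m$. For fixed $z>0$, we write
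\begin{equation*}
\psi=\Psi(z),\qquad Z_n=e^{-z\tau_n},\qquad \langle g\rangle=z\int_0^\infty e^{-zt}\,\E g(X(t))\,\dd t.
\end{equation*}

\begin{theorem}\label{thmgov}
Let $X$ be a coupling, and let the increments of $v$ along transitions be bounded. Then, for almost every $t>0$,
\begin{equation}\label{gov}
\partial_t^{\ta}\E v(X(t))=\E\,Gv(X(t))-\sum_i\E\sum_{n\ge1}\varepsilon_n^i(t-\tau_n)\,\delta_n^iv.
\end{equation}
Equivalently, for all $z>0$,
\begin{equation}\label{govL}
\psi\big(\langle v\rangle-v(0)\big)=\langle Gv\rangle-z\sum_i\E\sum_{n\ge1}Z_n\,\tilde\varepsilon_n^i(z)\,\delta_n^iv.
\end{equation}
\end{theorem}
\begin{proof}
The $r$th jump of stream $i$ comes at the end of $r$ disjoint activities, each of which has conditional distribution $F_{\gamma_i}$ at its start. Hence
\begin{equation*}
\E\sum_{n\ge1}Z_n\le\sum_i\sum_{r\ge1}\Big(\frac{\gamma_i}{\gamma_i+\psi}\Big)^r<\infty.
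\end{equation*}
Together with \eqref{defect}, this makes all the series below absolutely convergent. It also shows that $\E v(X(t))$ has locally bounded variation, and that \eqref{govL} is $z$ times the Laplace transform of \eqref{gov}.

Fix $i$ and put $g=\nabla_iv$. This function is bounded and vanishes where stream $i$ is inactive. If stream $i$ is active at $\xi_n$, then (C1) and \eqref{defect} give
\begin{equation}\label{res1}
(\gamma_i+\psi)\,\E\big(e^{-zR_n^i}\,\big|\,\mathcal F_n\big)=\gamma_i-z\tilde\varepsilon_n^i(z).
\end{equation}
At $\tau_{n+1}$, this stream either jumps or is carried over. So
\begin{equation}\label{res2}
Z_ne^{-zR_n^i}=Z_{n+1}\Big(\one\{J_{n+1}=i\}+\one\{J_{n+1}\ne i\}e^{-zR_{n+1}^i}\Big).
\end{equation}
We multiply \eqref{res2} by $(\gamma_i+\psi)g(\xi_n)$, take expectations, and use \eqref{res1} at $n$ and at $n+1$. Since $\varepsilon_{n+1}^i=0$ on $\{J_{n+1}=i\}$, we get
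\begin{multline*}
\E\Big(g(\xi_n)Z_n\big(\gamma_i-z\tilde\varepsilon_n^i(z)\big)\Big)\\
=\E\Big(g(\xi_n)Z_{n+1}\big(\gamma_i+\psi\one\{J_{n+1}=i\}-z\tilde\varepsilon_{n+1}^i(z)\big)\Big).
\end{multline*}
Now we sum over $n\ge0$. As $\langle g\rangle=\E\sum_{n\ge0}g(\xi_n)(Z_n-Z_{n+1})$ and $\varepsilon_0^i=0$, it follows that
\begin{equation}\label{stream}
\psi\,\E\sum_{n\ge1}Z_n\one\{J_n=i\}\nabla_iv(\xi_{n-1})=\gamma_i\langle\nabla_iv\rangle-z\,\E\sum_{n\ge1}Z_n\,\tilde\varepsilon_n^i(z)\,\delta_n^iv.
\end{equation}
On the other hand, by (C2),
\begin{equation*}
\langle v\rangle-v(0)=\E\sum_{n\ge1}Z_n\big(v(\xi_n)-v(\xi_{n-1})\big)=\sum_i\E\sum_{n\ge1}Z_n\one\{J_n=i\}\nabla_iv(\xi_{n-1}).
\end{equation*}
Summing \eqref{stream} over $i$ gives \eqref{govL}.
\end{proof}

\begin{remark}
For $X^{\ta}$ all defects vanish, and \eqref{gov} reduces to the fractional system in Theorem 3.1 of Dhillon and Kataria (2025).
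\end{remark}

\subsection{Queue length process}
Next, we obtain the extremal property. No stability condition is needed.

\begin{theorem}\label{thmext}
For every admissible coupling, every $t\ge0$ and every $b\in\mathbb N_0^2$,
\begin{equation}\label{orth}
\Delta_b(t):=\Pr(X^{\ta}(t)\ge b)-\Pr(X(t)\ge b)\ge0.
\end{equation}
Consequently,
\begin{equation*}
C(t)\le_{\rm st}C^{\ta}(t),\qquad \mathcal L^{\ta}(t)\le_{\rm icx}\mathcal L(t),\qquad \mathcal N^{\ta}(t)\le_{\rm icx}\mathcal N(t).
\end{equation*}
\end{theorem}
\begin{proof}
The function $v=\int_0^\infty e^{-\psi y}P_yf_b\,\dd y$ is bounded and solves $\psi v-Gv=f_b$. By \eqref{lapY},
\begin{equation*}
\psi v(0)=z\int_0^\infty e^{-zt}\Pr(X^{\ta}(t)\ge b)\,\dd t.
\end{equation*}
Therefore \eqref{govL} becomes
\begin{equation*}
\tilde\Delta_b(z)=\sum_i\E\sum_{n\ge1}Z_n\,\tilde\varepsilon_n^i(z)\int_0^\infty e^{-y\Psi(z)}\delta_n^i(P_yf_b)\,\dd y.
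\end{equation*}
Here $\varepsilon_n^i\ge0$ by (C3), and $\delta_n^i(P_yf_b)\ge0$ by Lemma \ref{lemsuper}. By Tonelli's theorem, the right side is the Laplace transform of
\begin{equation}\label{Gamma}
\Gamma_b(t)=\sum_i\E\sum_{n\ge1}\int_0^\infty\!\!\int_0^\infty\varepsilon_n^i(u)\,p(y,t-\tau_n-u)\,\delta_n^i(P_yf_b)\,\dd y\,\dd u.
\end{equation}
So $\Delta_b=\Gamma_b$ almost everywhere. The function $\Delta_b$ is right-continuous, and $\Gamma_b$ is lower semicontinuous by Fatou's lemma. On approaching $t$ from the right through points of equality, we obtain
\begin{equation}\label{DG}
\Delta_b(t)\ge\Gamma_b(t)\ge0\quad\text{for every }t\ge0.
\end{equation}
This proves \eqref{orth}, and the choice $b_0=0$ gives the assertion on $C$.

Since $A(t)$ and $A^{\ta}(t)$ have the same law, \eqref{orth} says that $X^{\ta}$ minimizes each of the probabilities $\Pr(A(t)\ge b_0,\,C(t)<b_1)$. For $j\in\mathbb N_0$, we have
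\begin{align*}
(\mathcal L(t)-j)^+&=\sum_{r\ge1}\one\{kA(t)\ge r+j,\ C(t)<r\},\\
(\mathcal N(t)-j)^+&=\sum_{r\ge1}\one\{A(t)\ge r+j,\ C(t)<kr\}.
\end{align*}
Taking expectations completes the proof.
\end{proof}

\begin{remark}
Condition (C3) cannot be dropped. Let $k=l=1$ and $\Lambda<\mu$, so that $F_\Lambda<F_\mu$ on $(0,\infty)$. Let $T_{n+1}$ be the inter-arrival time that follows customer $n$, and give this customer the service time $F_\mu^{-1}(F_\Lambda(T_{n+1}))<T_{n+1}$. Then (C1) and (C2) hold, but $\mathcal L(t)\le1$ for all $t$, whereas $\E(\mathcal L^{\ta}(t)-1)^+>0$ for $t>0$. The same construction with $\Lambda=\mu$ shows why simultaneous events are excluded.
\end{remark}

\subsection{Characterization by the mean queue length}
By Theorem \ref{thmext}, the mean queue length $\mathcal M^{\ta}(t)=\E\mathcal L^{\ta}(t)$ studied by Dhillon and Kataria (2025) is the minimum of $\E\mathcal L(t)$ over all admissible couplings. We now show that the minimizer is unique.

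\begin{theorem}\label{thmrig}
Let $X$ be an admissible coupling, and fix $t>0$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\E\mathcal L(t)=\mathcal M^{\ta}(t)$;
\item[(ii)] $\E\mathcal N(t)=\E\mathcal N^{\ta}(t)$;
\item[(iii)] $\{X(s)\}_{0\le s\le t}$ and $\{X^{\ta}(s)\}_{0\le s\le t}$ have the same law.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (iii) implies (i). Also,
\begin{equation*}
\E\mathcal L(t)-\mathcal M^{\ta}(t)=\sum_{r\ge1}\Delta_{(0,r)}(t)\ge\sum_{r\ge1}\Delta_{(0,kr)}(t)=\E\mathcal N(t)-\E\mathcal N^{\ta}(t)\ge0.
\end{equation*}
So (i) implies (ii).

Assume (ii). By \eqref{DG}, $\sum_r\Gamma_{(0,kr)}(t)=0$. If stream $i$ is carried over at $\tau_n$, then $\sum_r\delta_n^i(P_yf_{(0,kr)})>0$ for all $y>0$, by the strict part of Lemma \ref{lemsuper}. Since $p(y,s)>0$ for $s>0$, it follows from \eqref{Gamma} that, almost surely, $\varepsilon_n^i$ vanishes almost everywhere on $(0,t-\tau_n)$. From \eqref{FH}, right-continuity and (C1), we get
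\begin{equation}\label{fresh}
H_n^i=F_{\gamma_i}\quad\text{on }[0,t-\tau_n)
\end{equation}
for every $n$ and every stream active at $\xi_n$.

It remains to show that \eqref{fresh} determines the law. Fix $n$ and work on $\{\tau_n<t\}$. Let $i$ range over the streams active at $\xi_n$, and put
\begin{equation*}
a_i(u)=\Pr(\tau_{n+1}-\tau_n\le u,\ J_{n+1}=i\mid\mathcal F_n),\qquad \gamma=\sum_i\gamma_i.
\end{equation*}
We decompose $R_n^i$ at $\tau_{n+1}$ and use \eqref{fresh} at $n$ and at $n+1$. This gives
\begin{equation}\label{volt}
F_{\gamma_i}(u)=a_i(u)+\sum_{j\ne i}\int_0^ua_j(u-s)\,F_{\gamma_i}(\dd s),\quad 0\le u<t-\tau_n.
\end{equation}
The functions $(\gamma_i/\gamma)F_\gamma$ solve \eqref{volt}, because
\begin{equation*}
\frac{\gamma_i}{\gamma_i+\psi}=\frac{\gamma_i}{\gamma+\psi}+\frac{\gamma-\gamma_i}{\gamma+\psi}\cdot\frac{\gamma_i}{\gamma_i+\psi}.
\end{equation*}
Let $q$ be the supremum of $e^{-zu}\sum_i|a_i(u)-(\gamma_i/\gamma)F_\gamma(u)|$ over $0\le u<t-\tau_n$. By \eqref{volt}, $q\le q\sum_i\gamma_i/(\gamma_i+\Psi(z))$. On choosing $z$ large, we get $q=0$.

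Thus, before time $t$, the conditional law of the time and stream of the next jump is a fixed function of $(\tau_n,\xi_n)$. The batch size is governed by (C2). The same holds for $X^{\ta}$, which also satisfies \eqref{fresh}. By induction on $n$, the two laws agree on $[0,t)$. Finally, (C1) and the continuity of $F_{\gamma_i}$ show that almost surely neither process jumps at $t$.
\end{proof}

\subsection{Equilibrium distribution}
Let $\rho<1$, and let $\pi$ be the stationary distribution of the number of phases in the Markovian queue. As $Y(t)\to\infty$, it is also the limit distribution of $\mathcal L^{\ta}(t)$, whatever $\theta$ and $\alpha$ are. Let $\bar\pi_j=\sum_{n\ge j}\pi_n$, so that $\bar\pi_j=1$ for $j\le0$. Let $K$ be the number of phases in a batch. The balance of up-crossings and down-crossings, summed over the levels $j,j+1,\dots$, gives
\begin{equation}\label{pk}
k\mu\,\bar\pi_j=\Lambda\sum_{r=1}^{kl}\Pr(K\ge r)\,\bar\pi_{j-r},\quad j\ge1.
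\end{equation}

\begin{theorem}\label{thmeq}
Let $\theta>0$ and $\rho<1$. For every admissible coupling and every $j\ge1$,
\begin{equation*}
\liminf_{z\downarrow0}\ z\int_0^\infty e^{-zt}\Pr(\mathcal L(t)\ge j)\,\dd t\ge\bar\pi_j.
\end{equation*}
In particular, if $\mathcal L(t)$ has a limit distribution, then it dominates $\pi$ in the usual stochastic order.
\end{theorem}
\begin{proof}
First, we check that $\E\mathcal L(t)=o(t)$. Let $M$ be the renewal counting process of the inter-phase times. Its rate is $\beta=k\mu/\Psi'(0)$, and the rate of $kA$ is $\rho\beta$. The server works without interruption from the start of the current busy period. Counting the arrivals and completions since then, and using $\rho<1$, we get
\begin{equation*}
\mathcal L(t)\le2\sup_{s\le t}|kA(s)-\rho\beta s|+2\sup_{s\le t}|M(s)-\beta s|.
\end{equation*}
The right side is almost surely $o(t)$ by the strong law. Also, $\mathcal L(t)/t\le kA(t)/t$, which converges in $L^1$. So $\E\mathcal L(t)=o(t)$.

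Now take $v(x)=(kx_0-x_1-j+1)^+$, and write $n=kx_0-x_1$. The mixed difference of $v$ in \eqref{mixed} is $\one\{n\ge j\}-\one\{n+km\ge j\}\le0$. So \eqref{govL} and (C3) give $\langle Gv\rangle\le\psi\langle v\rangle$. The right side tends to zero as $z\downarrow0$, since $\psi\le\Psi'(0)z$ and $v(X(t))\le\mathcal L(t)$. Further,
\begin{equation*}
Gv(x)=\Lambda\sum_{r=1}^{kl}\Pr(K\ge r)\one\{n\ge j-r\}-k\mu\one\{n\ge j\}.
\end{equation*}
Hence the lower limits $q_j$ in the statement satisfy $k\mu q_j\ge\Lambda\sum_r\Pr(K\ge r)q_{j-r}$, with $q_j=1$ for $j\le0$. The result follows from \eqref{pk} by induction on $j$.
\end{proof}

\section{Independent arrivals and services}\label{s4}
Here, we consider the queue $X^{\rm ind}$ of Example \ref{exind}. The time between its first two jumps has survival function $\E e^{-\Lambda Y(u)}\,\E e^{-k\mu Y(u)}$. For $X^{\ta}$ it is $\E e^{-(\Lambda+k\mu)Y(u)}$, which is strictly larger for $u>0$. So Theorems \ref{thmext} and \ref{thmrig} give
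\begin{equation*}
\E\mathcal L^{\rm ind}(t)>\mathcal M^{\ta}(t)\quad\text{for all }t>0.
\end{equation*}

\subsection{Mean queue length}
The next result measures this gap in equilibrium. Its proof applies the classical moment arguments of Marshall (1968) and Miyazawa (1976).

\begin{theorem}\label{thmgap}
Let $\theta>0$, $\rho<1$ and $\omega=(1-\alpha)/(\alpha\theta^\alpha)$. Then the means of the limit distributions satisfy
\begin{equation*}
\frac12\cdot\frac{k\mu\rho^2\omega}{1-\rho}\le\E\mathcal L^{\rm ind}(\infty)-\E\mathcal L^{\ta}(\infty)\le\frac{k\mu\rho^2\omega}{1-\rho}.
\end{equation*}
The ratio of the middle term to the upper bound tends to $1$ as $\mu\downarrow\sum_mm\lambda_m$, with the other parameters fixed.
\end{theorem}
\begin{proof}
Let $\eta=\Psi'(0)$. Then $\E D(y)=\eta y$ and $\E D(y)^2=\eta^2(y^2+\omega y)$. Let $T$ be an inter-arrival time, and let $B$ and $B_0$ be the service times of a batch in $X^{\rm ind}$ and $X^0$. These have exponential moments, and
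\begin{gather*}
\E T=\frac\eta\Lambda,\qquad \E B=\rho\,\E T,\\
\E T^2=\eta^2\Big(\frac2{\Lambda^2}+\frac\omega\Lambda\Big),\qquad \E B^2=\eta^2\Big(\E B_0^2+\frac{\rho\omega}\Lambda\Big).
\end{gather*}
The batches of $X^{\rm ind}$ form a stable $GI/GI/1$ queue with non-lattice arrivals. So the limit distribution exists, and the stationary waiting time $W$ of a batch has all moments. It satisfies $W\overset{d}{=}(W+B-T)^+$, with $W$, $B$, $T$ independent (see Asmussen (2003), Chapter X).

The mean waiting time of a batch in $X^0$ is $w_0=\Lambda\E B_0^2/(2(1-\rho))$. The $r$th phase of a batch stays in the system for a mean time $\E W+r\eta/(k\mu)$ in $X^{\rm ind}$, and $w_0+r/(k\mu)$ in $X^0$. Phases arrive at rates $k\mu\rho/\eta$ and $k\mu\rho$, respectively. So Little's law gives
\begin{equation}\label{little}
\E\mathcal L^{\rm ind}(\infty)-\E\mathcal L^{\ta}(\infty)=k\mu\rho\,\big(\eta^{-1}\E W-w_0\big).
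\end{equation}

Since $\Lambda+\Psi$ is a complete Bernstein function, its reciprocal is a Stieltjes function (see Schilling \textit{et al.} (2012), Theorem 7.3). Thus $\Pr(T>s)=\int e^{-rs}\varpi(\dd r)$ for a probability measure $\varpi$. As $T$ has an exponential moment, $\varpi$ is carried by $[r_0,\infty)$ for some $r_0>0$.

Let $T_e$ be independent of $(W,B)$, with density $\Pr(T>s)/\E T$. Its mixing measure is proportional to $r^{-1}\varpi(\dd r)$, so $T\le_{\rm st}T_e$. Hence
\begin{equation*}
\E W\ge\E(W+B-T_e)^+=\frac{\E(W+B)^2-\E W^2}{2\E T}=\rho\,\E W+\frac{\E B^2}{2\E T}.
\end{equation*}
This says that $\eta^{-1}\E W-w_0\ge\rho\omega/(2(1-\rho))$, which is the lower bound.

Next, let $I=(T-W-B)^+$. The first two moments of $W+B-T$ give $\E I=(1-\rho)\E T$ and
\begin{equation}\label{marsh}
\E W=\frac{\E(T-B)^2}{2(1-\rho)\E T}-\frac{\E I^2}{2\E I}.
\end{equation}
The ratio
\begin{equation*}
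\frac{\E((T-s)^+)^2}{2\E(T-s)^+}=\frac{\int r^{-2}e^{-rs}\varpi(\dd r)}{\int r^{-1}e^{-rs}\varpi(\dd r)}
\end{equation*}
is at most $1/r_0$, and it is non-decreasing in $s$ by the Cauchy--Schwarz inequality. So $\E I^2/(2\E I)$ lies between $\E T^2/(2\E T)$ and $1/r_0$. On substituting in \eqref{marsh}, we get
\begin{equation*}
\frac{\rho\omega}{1-\rho}-\frac1{\eta r_0}\le\eta^{-1}\E W-w_0\le\frac{\rho\omega}{1-\rho}.
\end{equation*}
As $\eta r_0$ does not depend on $\mu$, the remaining assertions follow from \eqref{little}.
\end{proof}

\begin{remark}
As $\theta\downarrow0$, the equilibrium mean of the independent queue grows like $\theta^{-\alpha}$ at every fixed load $\rho<1$, while that of the tempered Erlang queue does not change. So the insensitivity of the latter to $\theta$ comes from the dependence between arrivals and services.
\end{remark}

\subsection{Zero state probability}
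We now show that the increasing convex order in Theorem \ref{thmext} cannot be replaced by the usual stochastic order, in contrast to Theorem \ref{thmeq}.

\begin{theorem}
Let $k=l=1$. Then $\Pr(\mathcal L^{\rm ind}(t)=0)>\Pr(\mathcal L^{\ta}(t)=0)$ for all sufficiently small $t>0$.
\end{theorem}
\begin{proof}
The events $\{X(t)=(0,0)\}$ and $\{X(t)\ge(1,1)\}$ have the same probabilities in the two queues. The event $\{X(t)=(1,1)\}$ is obtained from the latter by removing $\{X(t)\ge(2,1)\}$. Hence
\begin{equation}\label{zero}
\Pr(\mathcal L^{\rm ind}(t)=0)-\Pr(\mathcal L^{\ta}(t)=0)\ge\Delta_{(2,1)}(t)-\Pr(X^{\ta}(t)\ge(2,2)).
\end{equation}
On conditioning on the first arrival time, we get
\begin{equation*}
\Delta_{(2,1)}(t)=\int_0^t\mathrm{Cov}\big(e^{-\Lambda Y(t-s)},e^{-\mu Y(t-s)}\big)\,F_\Lambda(\dd s).
\end{equation*}
By \eqref{lapY} and Karamata's Tauberian theorem, $\E Y(u)^r\sim r!\,u^{r\alpha}/\Gamma(1+r\alpha)$ as $u\downarrow0$, for every integer $r\ge1$. So $F_\Lambda(u)$ is of order $u^\alpha$, and the covariance at time $u$ is asymptotic to
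\begin{equation*}
\Lambda\mu\Big(\frac2{\Gamma(1+2\alpha)}-\frac1{\Gamma(1+\alpha)^2}\Big)u^{2\alpha}.
\end{equation*}
The bracket is positive, being the variance of $Y(1)$ for $\theta=0$. Thus $\Delta_{(2,1)}(t)\ge ct^{3\alpha}$ for some $c>0$ and all small $t$. The last event in \eqref{zero} requires four jumps, so its probability is at most $(\Lambda+\mu)^4\E Y(t)^4/4!=O(t^{4\alpha})$. The result follows.
\end{proof}

\section{Networks of Erlang stations}\label{s5}
Let there be $d$ stations, and let $x=(x_0,\dots,x_d)$, where $x_i$, $i\ge1$, counts the phases completed at station $i$. Stream $0$ is as before. For $i\ge1$ and $j\ne i$, let $\phi_{ij}:\mathbb N_0\to\mathbb N_0\cup\{\infty\}$ be non-decreasing, and put $\phi_i(x)=\min_{j\ne i}\phi_{ij}(x_j)$. The state space is $\{x:x_i\le\phi_i(x),\ 1\le i\le d\}$. Stream $i\ge1$ has rate $\gamma_i>0$, adds $\mathbf e_i$ to the state, and is active when $x_i<\phi_i(x)$.

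For example, let station $i$ have $k_i$ phases, and put $k_0=1$. Stations in series correspond to $\phi_{i,i-1}(r)=k_i\lfloor r/k_{i-1}\rfloor$. A capacity $\kappa$ at station $i+1$, with blocking before service, corresponds to $\phi_{i,i+1}(r)=k_i(\lfloor r/k_{i+1}\rfloor+\kappa)$. Fork-join networks are obtained by allowing several predecessors.

The Markov chain $X^0$, its time change $X^{\ta}$ and the admissible couplings are defined as before, now with $d+1$ streams. The network with independent activities is admissible by Lemma \ref{lemH}(b).

\begin{theorem}
For every admissible coupling $X$ of such a network,
\begin{equation*}
\Pr(X(t)\ge b)\le\Pr(X^{\ta}(t)\ge b),\quad t\ge0,\ b\in\mathbb N_0^{d+1}.
\end{equation*}
If $X(t)$ and $X^{\ta}(t)$ have the same distribution for one $t>0$, then the two processes have the same law on $[0,t]$.
\end{theorem}
\begin{proof}
Since the $\phi_{ij}$ are non-decreasing, an active stream remains active when another stream jumps. The proof of Theorem \ref{thmgov} uses no other property of the state space, and it treats one stream at a time. So \eqref{govL} holds.

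The chain $X^0$ is built from the maps $x_0\mapsto x_0+m$ and $x_i\mapsto\min\{x_i+1,\phi_i(x)\}$. Under each of them, the inverse image of an orthant $\{x\ge b\}$ is an orthant or is empty. As in Lemma \ref{lemsuper}, it follows that $\delta_n^i(P_yf_b)$ is the expectation of a non-negative quantity. The derivation of \eqref{Gamma} and \eqref{DG} now applies unchanged, and gives the inequality.

Suppose that stream $i$ is carried over at $\tau_n$, and take $b=\xi_n+\mathbf e_i$. Then $\nabla_if_b(\xi_n)=1$ and $\nabla_if_b(\xi_{n-1})=0$. On keeping only the event that $[0,y]$ contains no Poisson point, we get $\delta_n^i(P_yf_b)\ge\exp(-y\sum_j\gamma_j)>0$. Equality of the distributions at time $t$ gives $\sum_b\Gamma_b(t)=0$, and hence \eqref{fresh}. The rest of the proof of Theorem \ref{thmrig} holds for any number of active streams.
\end{proof}

\end{document}
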